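# Unbounded Ordered $\mathcal V$-Information Growth: A Logarithmic Barrier for Local Families and the Role of Label Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered $\mathcal V$-information growth (O-VIG) fits nested predictive families to real and to independent labels, and reports the largest difference between the two fits. We ask whether the sequence of families can be continued forever, so that O-VIG estimates mutual information with no complexity limit to tune. We consider binary labels and $m$ samples.

Our main lower bound covers sequences that are *local* (two fixed regions can be fitted separately) and *exhaustive* (each family has finite capacity, and the sequence eventually fits any sample). If a nonincreasing sequence $\epsilon_m$ bounds the upward bias on distributions made of two uniform blocks, then $\sum_m\sqrt{\epsilon_m}/m=\infty$. No rate $(\log m)^{-2-\gamma}$ with $\gamma>0$ is therefore possible, even when the label frequency lies between $0.49$ and $0.5$.

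We match this bound with histograms on inputs augmented by independent noise. For densities bounded above and below on their support, and Hölder label probabilities bounded away from $0$ and $1$, they achieve every slowly varying bias bound that passes the test, and total error $O((\log m)^{-2})$.

Exactly balanced labels remove the barrier. On the same class, in dimension $d$ and with smoothness $s\le1$, a random local sequence attains $m^{-\min(2s/d,\,1/2)}$ up to logarithms, without knowing $s$. This exponent is optimal among families whose fit changes by $O(\log m/m)$ when one sample is replaced.

## 1 INTRODUCTION

Given samples of a continuous input $X$ and a discrete label $Y$, one can measure their dependence by how well a model predicts $Y$ from $X$. The $\mathcal V$-information of Xu et al. (2020) formalizes this for a predictive family $\mathcal V$. Its empirical version is biased upward, because a flexible family also fits noise.

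Subtracting the value obtained on shuffled labels is an old remedy (Optican et al., 1991), and the bias it targets is well studied (Panzeri and Treves, 1996). The correction underlies adjusted mutual information (Vinh et al., 2010), and Mandros et al. (2020) maximize the corrected score to search for dependencies. For the uncorrected histogram estimator, Paninski (2003) proves inconsistency when the number of bins is proportional to the sample size. Consistency results for adaptive histograms restrict how fast the partition grows (Silva and Narayanan, 2010).

Recently, Ghosh and Motani (2025) applied the subtraction to general predictive families, calling the result VI-Growth. Very rich families fit both samples and have VI-Growth near zero. The authors therefore maximize over an ordered set of nested families, obtaining O-VIG, and use it to estimate mutual information (MI). They prove that expected VI-Growth never exceeds the $\mathcal V$-information, with no complexity term, provided that it is nondecreasing in the sample size. They call this hypothesis *P-progressiveness* and support it by experiments.

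Their ordered set has a last family, which limits the information that can be found. Since their guarantee does not involve complexity, it is natural to remove this limit and let the maximum select the complexity by itself. Here we determine how well that can work.

**Contributions:** All results concern binary labels and exact minimization of the training loss.

1. We prove a series test for the upward bias of every exhaustive local ordered set (Theorem 1). It rules out every rate $(\log m)^{-2-\gamma}$ and shows that O-VIG over all dyadic histograms is inconsistent.
2. We show that the test is sharp for slowly varying rates on a regular Hölder class, using noise-augmented histograms (Theorem 2).
3. For balanced labels in that class, we find the optimal exponent $\min(2s/d,1/2)$ among stable families (Theorems 3 and 4). The construction gives histograms that are exactly P-progressive, on average over their random cuts, for every balanced distribution (Proposition 1).
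4. We examine non-local families. Ordered sets of bounded-weight networks are inconsistent on some nonatomic, singular input distribution (Proposition 2). Locality cannot be dropped from Theorem 1 (Proposition 3).

## 2 BACKGROUND

### 2.1 Ordered $\mathcal V$-Information Growth

Let $(X,Y)\sim P$ take values in $[0,1)^d\times\{0,1\}$. Write $\eta(x)=P(Y=1\mid X=x)$ and $\pi=P(Y=1)$, and let $h$ be the binary entropy in nats. The MI is $I=h(\pi)-\mathbb E\,h(\eta(X))$. The labels are *balanced* if $\pi=1/2$.

For a sample $S$ of size $m$, put
$$\widehat H_{\mathcal V}(S)=\inf_{f\in\mathcal V}\frac1m\sum_{i=1}^m-\log f[X_i](Y_i).$$
The empirical $\mathcal V$-information $\widehat I_{\mathcal V}(S)$ is the loss of the best constant predictor in $\mathcal V$ minus $\widehat H_{\mathcal V}(S)$.

**Definition 1 (VI-Growth and O-VIG; Ghosh and Motani, 2025).** *Let $S\sim P^m$ and $S'\sim(P_XP_Y)^m$ be independent. The empirical VI-Growth is $\widehat{IG}_{\mathcal V}=\widehat I_{\mathcal V}(S)-\widehat I_{\mathcal V}(S')$, and its mean is*
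$$IG^m_{\mathcal V}=\mathbb E\,\widehat H_{\mathcal V}(S')-\mathbb E\,\widehat H_{\mathcal V}(S).$$
*For an ordered set $\mathcal V_1\subset\mathcal V_2\subset\cdots$, which we allow to be infinite, O-VIG is $\widehat G_m=\sup_j\widehat{IG}_{\mathcal V_j}$.*

We permit two kinds of randomization. An independent uniform variable $U\in[0,1)$ may be appended to each input, which leaves $I$ unchanged. The ordered set may also be drawn at random, independently of the data. Expectations include all randomness, and Theorems 1 and 3 hold with or without it. We assume that the infima above are measurable.

The *histogram family* of a finite partition consists of all predictors that are constant on each cell.

### 2.2 Assumptions

**Definition 2 (Exhaustive ordered set).** *An ordered set is exhaustive if each family contains all constant predictors and:*

- **(E1)** *For each $j$, $\mathbb E\,\widehat H_{\mathcal V_j}(S)\to h(\pi)$ as $m\to\infty$, whenever $X$ has a bounded density and is independent of $Y$.*
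- **(E2)** *For each sample with distinct $X_i$, $\widehat H_{\mathcal V_j}(S)\to0$ almost surely as $j\to\infty$.*

**Definition 3 (Local ordered set).** *An ordered set is local if there are nonrandom dyadic cubes $A_1,A_2$ with disjoint closures, and a nonrandom $j_0$, with the following property. For all $j\ge j_0$ and $f_1,f_2\in\mathcal V_j$, some $f\in\mathcal V_j$ equals $f_1$ when $x\in A_1$ and equals $f_2$ when $x\in A_2$.*

Histograms on refining partitions whose mesh tends to zero are exhaustive and local. So are Lipschitz balls of growing radius.

**Definition 4 (Stability).** *For $L\ge1$, a family is $L$-stable at sample size $m$ if replacing one sample changes $\widehat I_{\mathcal V}$ by at most $L/m$.*

Families with log-probabilities in $[-B,B]$, as assumed in Theorem 1 of Ghosh and Motani (2025), are $2B$-stable. Histogram families are $2\log(em)$-stable (Appendix A).

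**Definition 5 (Regular distributions).** *For $0<s\le1$ and an integer $\Lambda\ge3$, the class $\mathcal P=\mathcal P(s,\Lambda)$ consists of the distributions such that:*

- *on each dyadic cube of side $2^{-\Lambda}$, the density of $X$ either vanishes or stays in $[1/\Lambda,\Lambda]$;*
- *$1/\Lambda\le\eta\le1-1/\Lambda$ and $|\eta(x)-\eta(x')|\le\Lambda\|x-x'\|^s$.*

*Its balanced members form $\mathcal P_{\rm bal}$.*

Throughout, $m\ge2$ in rate statements and $\Delta_m=(\log m)^{3/2}/\sqrt m$. Positive constants $c,C$ may depend on $d,s,\Lambda$ and on a prescribed rate sequence, but never on $m$ or $j$.

## 3 THE PROPOSED ORDERED SETS

We first describe informally the two effects behind our results, and then give a construction for each.

### 3.1 Motivation

1. **Uneven memorization:** Suppose that a family memorizes fractions $\rho_1$ and $\rho_2$ of the samples in two regions, with average $\rho$. Move a mass $\delta$ of positive labels from the second region to the first. VI-Growth then exceeds MI by roughly $\delta h'(\pi)(\rho_1-\rho_2)-c\rho\delta^2$. For the worst $\delta$, this has order $(\rho_1-\rho_2)^2/\rho$. Doubling the mass of a region doubles its sample size. A bias of at most $\epsilon_m$ therefore lets $\sqrt\rho$ fall by only $O(\sqrt{\epsilon_m})$ per doubling of $m$. Yet $\rho$ must eventually fall from $1$ to $0$.

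2. **Curvature:** For balanced labels, $h'(\pi)=0$ and the first effect disappears. What matters then is whether the overfitting bias is concave in the label frequency. A suitable mixture of cell sizes makes it concave at every sample size simultaneously.

### 3.2 Tapered Histograms

Let $\epsilon_m\in(0,1]$ be nonincreasing, with
$$\epsilon_{2m}/\epsilon_m\to1,\qquad\sum_m\frac{\sqrt{\epsilon_m}}m=\infty.\tag{1}$$
Put $u_k=\sqrt{\epsilon_{2^k}}$. Then $\sum_k u_k=\infty$, and
$$u_k\le C\,2^{|k-t|/8}u_t\qquad(k,t\ge0).\tag{2}$$
In particular $u_k\ge c2^{-k/8}$. We can thus fix an integer $b_0\ge d$ with $u_k^2\ge4\cdot2^{-k/2}$ for all $k\ge b_0$.

For $j\ge1$, let $a_j=4b_{j-1}$, and let $b_j$ be the least integer with $Z_j:=\sum_{k=a_j}^{b_j}u_k\ge1$. Then $Z_j\le2$. Set $\ell_j=\lfloor b_{j-1}/d\rfloor\ge j$ and $K_j=2^{d\ell_j}\le2^{a_j/4}$. At level $j$, define
$$r_k=\frac1{Z_j}\sum_{i=\max(k,a_j)}^{b_j}u_i,\qquad\omega_k=r_k^2-r_{k+1}^2 .$$
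The weights $\omega_k$ sum to one and vanish outside $[a_j,b_j]$. On that range,
$$u_k^2/4\le\omega_k\le2u_kr_k.\tag{3}$$

We now partition the $U$-axis recursively, starting from $\mathcal H_0=\{[0,1)\}$. Assume that the intervals of $\mathcal H_{j-1}$ have length at least $2^{-b_{j-1}}$, and cut each of them in the proportions $\omega_k$. The piece with index $k$ has length at least
$$2^{-a_j/4}u_k^2/4\ge2^{-3k/4}\ge K_j2^{-k}.$$
Cut this piece into equal intervals with length in $[K_j2^{-k},2K_j2^{-k}]$, said to have *type $k$*. The resulting partition $\mathcal H_j$ has intervals of length at least $2^{-b_j}$, so the recursion continues.

**Definition 6 (Tapered histograms).** *$\mathcal V_j$ is the histogram family whose cells are products of a dyadic cube of side $2^{-\ell_j}$ and an interval of $\mathcal H_j$.*

These partitions are nested. Level $j$ has at most $2^{b_j}$ cells, and the intervals of type $k$ have total length $\omega_k$.

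### 3.3 Randomly Split Histograms

The second construction rests on an exact identity. Write $\chi(n)=n\log n$, with $\chi(0)=0$.

**Lemma 1 (Splitting identity).** *There are absolute constants $R>1$ and $n_0$, and a random probability vector $(\sigma_i)$ with at most $n_0$ entries, with the following property. For every $m\ge1$, the polynomial*
$$\Phi_m(p)=\frac1m\,\mathbb E\sum_i\chi\big(\mathrm{Bin}(m,p\sigma_i)\big)$$
*satisfies*
$$\Phi_m''(p)=\frac{1-(1-p/R)^{m-1}}p\qquad(0<p\le1).\tag{4}$$

Thus $\Phi_m''$ increases with $m$ to $(p\log p)''$, exponentially fast. Grassberger (2003) obtains exponentially small bias by replacing the logarithm in the entropy estimator with a digamma function. VI-Growth has to keep the log-loss, and Lemma 1 obtains the same effect through the cell sizes.

**Definition 7 (Randomly split histograms).** *Given a finite partition of $[0,1)^d$, draw an independent copy of $(\sigma_i)$ for each part, and cut that part along the $U$-axis in these proportions. Let $\mathcal W_j$ be the histogram family obtained in this way from the dyadic cubes of side $2^{-j}$. Let $\mathcal V_j$ consist of the predictors that agree, on each of the halves $\{x_1<1/2\}$ and $\{x_1\ge1/2\}$, with some member of $\mathcal W_1\cup\dots\cup\mathcal W_j$.*

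## 4 THEORETICAL RESULTS

### 4.1 Unknown Label Frequency

Fix an open interval $J\subset(0,1/2)$ and the cubes $A_1,A_2$ of Definition 3. The *two-block distributions* $\mathcal Q_J$ are defined as follows. The input is uniform on $A_1$ with probability $w\in\{1/2,2/3\}$, and uniform on $A_2$ otherwise. On each cube, $\eta$ is a constant in $J$.

**Theorem 1.** *Consider any exhaustive local ordered set. Suppose that $\epsilon_m\ge0$ is nonincreasing and*
$$IG^m_{\mathcal V_j}\le I+\epsilon_m\qquad\text{for all }j,\ m\text{ and }P\in\mathcal Q_J .$$
*Then $\sum_m\sqrt{\epsilon_m}/m=\infty$. Consequently, for every $\gamma>0$,*
$$\limsup_{m\to\infty}\ (\log m)^{2+\gamma}\sup_{P\in\mathcal Q_J}\big(\mathbb E\,\widehat G_m-I\big)=\infty .$$

**Corollary 1.1.** *For ordinary dyadic histograms, $\limsup_m\sup_{P\in\mathcal Q_J}(\mathbb E\,\widehat G_m-I)>0$.*

**Remark 1.** Property P4 of Ghosh and Motani (2025) states that a P-progressive family has $IG^m_{\mathcal V}$ at most its $\mathcal V$-information, and hence at most $I$. This is the case $\epsilon_m=0$. Theorem 1 shows that an exhaustive local ordered set cannot satisfy it on $\mathcal Q_J$, even up to an error polynomially small in $m$.

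One may take $J=(0.49,0.5)$. Then $\mathcal Q_J\subset\mathcal P(s,\Lambda)$ for all large $\Lambda$, so the next theorem is a converse.

**Theorem 2.** *Let $\epsilon_m\in(0,1]$ be nonincreasing and satisfy (1). The tapered histograms form an exhaustive local ordered set, and for all $s$ and $\Lambda$,*
$$\sup_{P\in\mathcal P}\mathbb E\,(\widehat G_m-I)_+\le C\epsilon_m,\qquad\sup_{P\in\mathcal P}\mathbb E\,|\widehat G_m-I|\to0 .$$
*For $\epsilon_m=1/\log^2(m+2)$, we have $\sup_{P\in\mathcal P}\mathbb E\,|\widehat G_m-I|\le C/\log^2m$.*

### 4.2 Balanced Labels

**Proposition 1.** *Let $P$ be any distribution with balanced labels, and let $\Pi$ be a finite measurable partition of $[0,1)^d$. Let $I_\Pi$ be the MI between $Y$ and the part containing $X$. The VI-Growth of the randomly split histogram on $\Pi$, averaged over the cuts, satisfies*
$$0=IG^1\le IG^2\le\cdots\le I_\Pi\qquad\text{and}\qquad IG^m\ge\big(1-e^{-(m-1)p_*/R}\big)I_\Pi .$$
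*Here $p_*$ is the minimum of $P(X\in Q,Y=y)$ over labels $y$ and parts $Q$ of positive mass.*

The next lower bound needs neither locality nor exhaustiveness. It covers, for example, networks of any architecture whose log-probabilities have a common bound.

**Theorem 3.** *Consider any ordered set of $L$-stable families. It may be finite or infinite, may be random, and may depend on $m$. Then*
$$\sup_{P\in\mathcal P_{\rm bal}}\mathbb E\,|\widehat G_m-I|\ge c\big[(Lm)^{-2s/d}+m^{-1/2}\big].$$

**Theorem 4.** *The ordered set of Definition 7 is exhaustive and local, and its families are $3\log(em)$-stable. For all $s$ and $\Lambda$,*
$$\sup_{P\in\mathcal P_{\rm bal}}\mathbb E\,|\widehat G_m-I|\le C\left[\Big(\frac{\log m}m\Big)^{2s/d}+\frac{(\log m)^{3/2}}{\sqrt m}\right].$$

**Remark 2.** The ordered set in Theorem 4 does not depend on $m$, $s$ or $\Lambda$. With balanced labels, the maximum in O-VIG thus selects the complexity as well as any $O(\log m)$-stable choice could, up to logarithms. By Theorem 1, the same ordered set loses every polynomial rate once the label frequency may vary in an interval.

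### 4.3 Non-Local Families

**Proposition 2.** *Let $\mathcal V_j$ consist of the predictors whose logit lies in $\mathcal G_j$. Suppose that the $\mathcal G_j$ are nested and nonrandom, that each has a common Lipschitz constant, and that their union is dense in $C([0,1]^d)$. Then some $P$ with a nonatomic input distribution satisfies*
$$\limsup_m\mathbb E\,\widehat G_m\ge I+0.065 .$$

This applies to ReLU networks with any fixed positive number of hidden layers, width $j$, and parameters in $[-j,j]$. The input distribution in our proof has a singular part.

**Proposition 3.** *There is an exhaustive ordered set with $\sup_{P\in\mathcal P}\mathbb E\,|\widehat G_m-I|\le C(m^{-s/(2d)}+\Delta_m)$ for all $s$ and $\Lambda$.*

This example adds a lookup table to each family. The table forces the two training losses of overly rich families to zero, which in effect restores a complexity limit.

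## 5 REFLECTIONS

For exhaustive local ordered sets, the maximum in O-VIG can replace a complexity limit only at a logarithmic rate when the label frequency is unknown. With balanced labels, it can do so at the best exponent available to stable families. The difference comes from the slope of the entropy at the label frequency.

There are several limitations. Theorem 1 is a worst-case bound along a subsequence of sample sizes. It does not cover networks whose width is shared between regions, and we do not determine their rate for unbalanced regular distributions. Our matching constructions use an auxiliary noise coordinate, and we have not optimized their constants. Finally, Theorem 3 is a limit on O-VIG, and we make no claim that its exponent is minimax among all estimators.

## A Properties of Histogram Families

We collect some elementary facts used in the proofs. A cell containing $N_0$ and $N_1$ samples of the two labels contributes
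$$\big[\chi(N_0+N_1)-\chi(N_0)-\chi(N_1)\big]/m$$
to the training loss.

**H1 (Stability).** Adding a sample to a cell raises the bracket by an amount in $[0,\log(em)]$. Replacing a sample therefore changes the total contribution of any set of cells by at most $\log(em)/m$.

**H2 (Mean).** Let $g_n(\theta)=\mathbb E\,h(\mathrm{Bin}(n,\theta)/n)$. By size-biasing the cell count, a cell of mass $\mu$ and label frequency $\theta$ has expected contribution $\mu\,e(\mu,\theta)$, where
$$e(\mu,\theta)=\mathbb E\,g_N(\theta),\qquad N=1+\mathrm{Bin}(m-1,\mu).$$
The difference $h(\theta)-g_n(\theta)$ is the expected KL divergence of the empirical frequency from $\theta$. Bounding KL by chi-square divergence places it in $[0,1/n]$. Since $\mathbb E[1/N]\le1/(m\mu)$, the expected contribution lies in $[\mu h(\theta)-1/m,\ \mu h(\theta)]$.

**H3 (Approximation).** Let $P\in\mathcal P$, and let $Q$ range over the dyadic cubes of side $2^{-\ell}$. Write $p_Q$ and $\eta_Q$ for their masses and label frequencies, and put $I_\ell=\sum_Qp_Q[h(\pi)-h(\eta_Q)]$. Either $p_Q=0$ or $c\le2^{d\ell}p_Q\le C$. The chi-square bound and Pinsker's inequality give, respectively,
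$$0\le I-I_\ell\le C2^{-2s\ell},\qquad\sum_Qp_Q|\eta_Q-\pi|\le\sqrt{I_\ell}.$$

**Lemma 2.** *For $\theta\in\Theta=[1/\Lambda,1-1/\Lambda]$ and $n\ge1$, $|g_n'(\theta)-h'(\theta)|\le C/\sqrt n$.*

*Proof.* Differentiating the binomial expectation gives $g_n'(\theta)=\mathbb E\,h'(W)$. Here $W=(\mathrm{Bin}(n-1,\theta)+V)/n$, with $V$ independent and uniform on $[0,1]$. We have $\mathbb E(W-\theta)^2\le C/n$.

By Chebyshev's inequality, the density of $W$ is at most $C$ outside $[1/(2\Lambda),1-1/(2\Lambda)]$. Hence $\mathbb E\,h'(W)^2\le C$. For all $z\in(0,1)$,
$$|h'(z)-h'(\theta)|\le C|z-\theta|\,(1+|h'(z)|).$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 3.** *Suppose that $X$ has density at most $\Lambda$. For each $j\ge1$, let $\widehat H_j$ be the contribution of a fixed set of cells in a partition that refines the dyadic cubes of side $2^{-j}$. Then*
$$\mathbb E\sup_j|\widehat H_j-\mathbb E\widehat H_j|\le C\Delta_m .$$
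*The same holds for random partitions if the conditional mean of each $\widehat H_j$, given the partition, has variance at most $C/m$.*

*Proof.* Put $j_*=\lceil3\log_2m\rceil$. Except with probability at most $\Lambda/m$, the samples occupy distinct cubes of side $2^{-j_*}$, and then $\widehat H_j=0$ for all $j>j_*$. Since $0\le\widehat H_j\le1$, these levels contribute at most $2\Lambda/m$.

For $j\le j_*$, H1 and the Efron–Stein inequality give $\mathrm{Var}\,\widehat H_j\le C\log^2m/m$. In the random case, add the variance of the conditional mean. The expected maximum deviation is at most the square root of the sum of these $j_*$ variances. ∎

The loss of the best constant is a one-cell histogram loss and has the same mean under $S$ and $S'$. These two terms therefore contribute only $O(\Delta_m)$ in $L^1$ to $\widehat G_m$.

## B Proofs for Unknown Label Frequency

**Proof of Theorem 1.** VI-Growth is at most $\log2$, so we may assume $\epsilon_m\le1$. Fix $j\ge j_0$.

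*Step 1: separating the blocks.* Let $F_{i,n}(p)$ be the expected training loss of $\mathcal V_j$ on $n$ uniform points of $A_i$ with independent Bernoulli$(p)$ labels. It lies in $[0,h(p)]$.

Consider a two-block distribution with weights $w_1=w$, $w_2=1-w$ and label frequencies $p_1,p_2$. By locality, the blocks are fitted separately. Size-biasing their counts gives
$$\mathbb E\,\widehat H_{\mathcal V_j}(S)=\sum_{i=1}^2w_i\,\mathbb E\,F_{i,\,1+\mathrm{Bin}(m-1,w_i)}(p_i).$$
For $S'$, both frequencies are replaced by $p=w_1p_1+w_2p_2$.

We average over $m=1+\mathrm{Poi}(t)$, which turns $\mathrm{Bin}(m-1,w_i)$ into $\mathrm{Poi}(w_it)$. Define
$$\alpha_i(t,p)=h(p)-\mathbb E\,F_{i,\,1+\mathrm{Poi}(t)}(p)\in[0,1],\qquad\bar\epsilon(t)=\mathbb E\,\epsilon_{1+\mathrm{Poi}(t)} .$$
Since $I=\sum_iw_i[h(p)-h(p_i)]$, the hypothesis becomes
$$\sum_{i=1}^2w_i\big[\alpha_i(w_it,p_i)-\alpha_i(w_it,p)\big]\le\bar\epsilon(t).\tag{5}$$

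*Step 2: comparing slopes.* We have no control on the derivatives of $\alpha_i$, so we integrate against a test function. Fix a smooth probability density $\psi$ with compact support in $J$, and put
$$D_i(t)=-\int\psi'(p)\,\alpha_i(t,p)\,dp .$$
Choose $\delta_0>0$ so that the $3\delta_0$-neighbourhood of this support lies in $J$. For $|u|\le3\delta_0$, changing variables and expanding $\psi(p-u)$ gives
$$\left|\int\psi(p)\big[\alpha_i(t,p+u)-\alpha_i(t,p)\big]dp-uD_i(t)\right|\le\tfrac12u^2\|\psi''\|_1 .$$
For $|\delta|\le\delta_0$, take $p_1=p+\delta/w_1$ and $p_2=p-\delta/w_2$ in (5), and integrate against $\psi$. We obtain
$$\delta\,\big[D_1(w_1t)-D_2(w_2t)\big]\le\bar\epsilon(t)+3\|\psi''\|_1\delta^2 .$$
Choose $\delta=\pm\delta_0\sqrt{\bar\epsilon(t)}$, or let $\delta\to0$ from both sides if $\bar\epsilon(t)=0$. This yields
$$|D_1(w_1t)-D_2(w_2t)|\le C_J\sqrt{\bar\epsilon(t)},$$
where $C_J$ depends only on $J$.

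Apply this with $w=1/2$ at parameter $2t$, and with $w=2/3$ at parameter $3t$. Both comparisons involve $D_2(t)$, and $\bar\epsilon$ is nonincreasing. Therefore
$$|D_1(2t)-D_1(t)|\le2C_J\sqrt{\bar\epsilon(2t)} .\tag{6}$$

*Step 3: telescoping.* By (E1) and dominated convergence, $D_1(t)\to0$ as $t\to\infty$. For integer $t$, the Chernoff bound gives $\bar\epsilon(2t)\le\epsilon_t+e^{-t/4}$. Summing (6), we have for every $k_0$
$$|D_1(2^{k_0})|\le2C_J\sum_{k\ge k_0}\Big(\sqrt{\epsilon_{2^k}}+e^{-2^k/8}\Big).$$
The right side does not depend on $j$. As $j\to\infty$, (E2) and dominated convergence show that the left side tends to $\int\psi h'$. This number is positive because $J\subset(0,1/2)$, and it does not depend on $k_0$.

The tails of the series therefore do not tend to zero, and $\sum_k\sqrt{\epsilon_{2^k}}=\infty$. Cauchy condensation gives the first claim.

Finally, $\mathbb E\,\widehat G_m\ge\sup_jIG^m_{\mathcal V_j}$. If the displayed limsup were finite, $\epsilon_m=C(\log(m+1))^{-2-\gamma}$ would satisfy the hypothesis for some $C$. Its series converges, which is a contradiction. ∎

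**Proof of Corollary 1.1.** If $A_1$ contains $K$ cells at level $j$, then $\alpha_1(t,p)=h(p)-\mathbb E\,g_{1+\mathrm{Poi}(t/K)}(p)$. Hence $D_1(t)=F(t/K)$ for a function $F$ that does not depend on $j$.

We have $F(0+)=\int\psi h'>0$ and $F(\infty)=0$, so $F(2\lambda)\ne F(\lambda)$ for some $\lambda>0$. By (6), $\bar\epsilon(2\lambda K)$ stays bounded away from zero as $K\to\infty$. Thus no nonincreasing bound $\epsilon_m$ on the bias tends to zero. ∎

**Proof of Theorem 2.** The partitions are finite and nested, and their mesh in $x$ tends to zero. This gives locality and (E2), while H2 gives (E1). By Lemma 3,
$$\mathbb E\,\Big|\widehat G_m-\sup_jIG^m_{\mathcal V_j}\Big|\le C\Delta_m .$$
By (2), $\epsilon_m\ge cm^{-1/4}$, so $\Delta_m\le C\epsilon_m$. It remains to bound the means.

*Upper bound.* Fix $j$ and put $t=\lfloor\log_2m\rfloor$. By H3, a type-$k$ cell of positive mass $\mu$ has $c2^{t-k}\le m\mu\le C2^{t-k}$. Let $\theta\in\Theta$, and let $N$ be as in H2.

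If $k<t$, Lemma 2 gives $|\partial_\theta e-h'|\le C\,\mathbb E N^{-1/2}\le C(m\mu)^{-1/2}$. If $k\ge t$, we use $g_1=0$ and the uniform boundedness of $g_n'$ on $\Theta$ to get $|\partial_\theta e|\le C\Pr(N\ge2)\le Cm\mu$. In both cases,
$$\big|\partial_\theta e(\mu,\theta)-\mathbf 1_{\{k<t\}}h'(\theta)\big|\le C2^{-|k-t|/2}.\tag{7}$$

Since $U$ is independent of $(X,Y)$, every cell above a cube $Q$ has label frequency $\eta_Q$ under $P$. Under $P_XP_Y$, it has frequency $\pi$. Integrate (7) from $\eta_Q$ to $\pi$ and sum over the cells, weighted by their masses. Using $\sum_{k<t}\omega_k=1-r_t^2$ and H3, we get
$$IG^m_{\mathcal V_j}\le(1-r_t^2)\,I_{\ell_j}+C\sqrt{I_{\ell_j}}\sum_k\omega_k2^{-|k-t|/2}.$$
By (2) and the definition of $r_k$, we have $r_k\le r_t+C2^{|k-t|/8}u_t$. Together with (2) and (3), this bounds the last sum by $Cu_t(r_t+u_t)$. Therefore
$$IG^m_{\mathcal V_j}-I\le-r_t^2I_{\ell_j}+Cu_t\,r_t\sqrt{I_{\ell_j}}+Cu_t^2\le C'u_t^2\le C''\epsilon_m .$$
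The middle inequality maximizes a quadratic in $r_t\sqrt{I_{\ell_j}}$. The bound is uniform in $j$.

*Lower bound.* For large $m$, let $j$ be the largest level with $2^{b_j}\le\sqrt m$. By H2 and H3,
$$IG^m_{\mathcal V_j}\ge I-C2^{-2s\ell_j}-m^{-1/2}.$$
Since $j\to\infty$ with $m$, uniform consistency follows.

For $\epsilon_m=1/\log^2(m+2)$, we have $u_k\asymp1/k$, and hence $b_j\le Cb_{j-1}$. Then $\frac12\log_2m<b_{j+1}\le C^2b_{j-1}$, so $\ell_j\ge c\log m-1$. The downward bias is thus polynomially small in $m$. ∎

## C Proofs for Balanced Labels

**Proof of Lemma 1.** We first find a law with the required moments, and then arrange pieces with that law into a partition.

*Step 1: moments.* Put
$$q(v)=\frac v{-\log(1-v)}=\int_0^1(1-v)^u\,du,\qquad c_k=\int_0^1v^{k-1}q(v)\,dv .$$
The identity $\log(1+n)=\int_0^1[1-(1-v)^n]\,q(v)\,dv/v$ gives
$$\mathbb E\log\big(1+\mathrm{Bin}(n,z)\big)=\sum_{k=1}^n\binom nk(-1)^{k-1}c_kz^k.\tag{8}$$
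We have $q(0)=1$, $q(1)=0$, $q'(0)=-1/2$, and $(1-v)q'(v)\to0$ as $v\to1$. Moreover,
$$-q''(v)=\int_0^1u(1-u)(1-v)^{u-2}\,du\ge\tfrac16 .$$
For $z\ge1$, define $\phi(z)=\frac12+\int_0^1(1-v^z)(-q''(v))\,dv$. Integration by parts gives $\phi(k+1)=-(k+1)\int_0^1v^kq'(v)\,dv$ for integers $k\ge0$. Thus
$$\phi(1)=1,\qquad\phi(k+1)=k(k+1)c_k\quad(k\ge1).\tag{9}$$

Let $\xi$ be the driftless subordinator whose jumps $-\log v$ arrive with intensity $-q''(v)\,dv$. It exists because $\int_0^1(1-v)(-q''(v))\,dv=1/2$ is finite. Let $\tau$ be an independent exponential time of rate $1/2$, and put $T=e^{-\xi_\tau}\in(0,1]$. Then $\mathbb E\,T^z=1/(2\phi(z))$.

*Step 2: a uniform component.* Split off the jumps of intensity $dv/6$. With positive probability, exactly one of them occurs before $\tau$. Conditionally on this event, $T=T_0V$, where $T_0\in(0,1]$ and $V$ is independent and uniform on $(0,1)$.

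For small $a\in(0,1)$, the density of $T_0V$ on $(0,a]$ is at least $\Pr(T_0\ge a)>0$. Hence, for some integer $n\ge3$ and some probability measure $\lambda$ on $(0,1]$, the law of $T$ is
$$\tfrac2n\,\mathrm{Unif}(0,a]+\tfrac{n-2}n\,\lambda .$$

*Step 3: a partition.* We need pieces with prescribed marginals and a constant sum. This is a form of the complete mixability problem of Wang and Wang (2011), which we solve directly here.

Draw $T_1,\dots,T_{n-2}\sim\lambda$ and $T_{n-1}\sim\mathrm{Unif}(0,a]$ independently. Let $T_n\in(0,a]$ be the number that makes $\kappa=\sum_iT_i/a$ an integer. Then $T_n$ is also uniform, so
$$\mathbb E\sum_iT_i^z=\frac n{2\phi(z)},\qquad\mathbb E\kappa=\frac n{2a}.$$
Set $M=\lfloor n/a\rfloor!$ and $R=Ma$. Since $1\le\kappa\le n/a$, the integer $\kappa$ always divides $M$. In particular $R\ge a\,\mathbb E\kappa=n/2>1$.

Reweight the law of $(T_i)$ by $\kappa/\mathbb E\kappa$, and let $(\sigma_i)$ consist of $M/\kappa$ copies of each $T_i/R$. This vector sums to one and has at most $n_0=nM$ entries. The reweighting cancels the factor $1/\kappa$, so
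$$\mathbb E\sum_i\sigma_i^z=\frac M{\mathbb E\kappa}\cdot\frac{n}{2\phi(z)}\,R^{-z}=\frac{R^{1-z}}{\phi(z)}.\tag{10}$$

*Step 4: the identity.* Size-biasing and (8)–(10) give
$$\Phi_m(p)=p\,\mathbb E\sum_i\sigma_i\log\big(1+\mathrm{Bin}(m-1,p\sigma_i)\big)=\sum_{k=1}^{m-1}\binom{m-1}k\frac{(-1)^{k-1}p^{k+1}}{k(k+1)R^k}.$$
Differentiating twice and applying the binomial theorem proves (4). ∎

**Proof of Proposition 1.** Write $p_{Qy}=P(X\in Q,Y=y)$ and $p_Q=p_{Q0}+p_{Q1}$. The expected loss contributed by a part $Q$ is $\Phi_m(p_Q)-\Phi_m(p_{Q0})-\Phi_m(p_{Q1})$ under $S$. By balance, it is $\Phi_m(p_Q)-2\Phi_m(p_Q/2)$ under $S'$. Its contribution to $IG^m$ is therefore
$$\Phi_m(p_{Q0})+\Phi_m(p_{Q1})-2\Phi_m(p_Q/2).\tag{11}$$
This is the integral of $\Phi_m''$ against a nonnegative tent function supported between $p_{Q0}$ and $p_{Q1}$. Replacing $\Phi_m''(p)$ by $1/p$ turns it into $p_Q[\log2-h(\eta_Q)]$, and these terms sum to $I_\Pi$.

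By (4), $p\,\Phi_m''(p)$ vanishes at $m=1$, is nondecreasing in $m$, and is at most $1$. For $p\ge p_*$ it is at least $1-e^{-(m-1)p_*/R}$. All the claims follow. ∎

**Proof of Theorem 3.** We adapt a Hamming coupling argument from private testing (Acharya et al., 2018). Chakraborty et al. (2026) develop general lower bounds under stability constraints.

Fix a $1$-Lipschitz function $\zeta$ on $\mathbb R^d$, supported in the unit cube, with $|\zeta|\le1$, $\int\zeta=0$ and $v=\int\zeta^2>0$. Let $X$ be uniform. Divide the cube into $K=n^d$ equal cubes, where $n=\lceil(16eLm/v)^{1/d}\rceil$. Note that $K\ge m$.

Let $\zeta_Q$ be $\zeta$ rescaled to the cube $Q$, and put $\delta=n^{-s}/3$. For signs $\tau_Q$, define
$$\eta_\tau=\tfrac12\Big(1+\delta\sum_Q\tau_Q\zeta_Q\Big).$$
These distributions lie in $\mathcal P_{\rm bal}$ and have $I\ge v\delta^2/2$ by Pinsker's inequality. The distribution $P_0$ with $\eta\equiv1/2$ has $I=0$. The law of $S'$ is the same for all of them.

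Choose the signs independently and uniformly, and condition on the inputs. The labels in different cubes are then independent. In a cube with $N$ samples, their likelihood ratio against fair labels is
$$1+\sum_{E:\ |E|\ge2\text{ even}}\delta^{|E|}\prod_{i\in E}(2Y_i-1)\zeta_Q(X_i),$$
where $E$ ranges over subsets of these samples. The total variation distance is zero if $N\le1$, and at most $2^N\delta^2$ otherwise.

Couple the labels maximally within each cube. With $N\sim\mathrm{Bin}(m,1/K)$, the expected number of labels that differ is at most
$$K\delta^2\,\mathbb E\big[N(N-1)2^N\big]\le4e\,\delta^2m^2/K .$$
As a supremum of stable functions, $\widehat G_m$ changes by at most $L/m$ per sample of $S$. Its means under the mixture and under $P_0$ thus differ by at most $4eLm\delta^2/K\le v\delta^2/4$. The targets differ by at least $v\delta^2/2$. Some distribution therefore has risk at least $v\delta^2/8\ge c(Lm)^{-2s/d}$.

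For the second term, take $\eta=\frac12(1+\delta\zeta)$ with $\delta=1/6$ and with $\delta=1/6+1/(6\sqrt m)$. The two values of $I$ differ by at least $c/\sqrt m$. The KL divergence between the two laws of $(S,S')$ is bounded by a constant. Le Cam's two-point bound gives risk at least $c/\sqrt m$. ∎

**Proof of Theorem 4.** Locality holds for one cube in each half, and (E2) is immediate. Each $\mathcal V_j$ lies in a histogram family with a bounded number of cells, so H2 gives (E1).

Let $\widehat H_{i,D}$ be the loss of $\mathcal W_i$ contributed by the half $D$. Then
$$\widehat H_{\mathcal V_j}=\sum_D\min_{i\le j}\widehat H_{i,D}.$$
Applying H1 to the two halves and to the best constant gives $3\log(em)$-stability.

Given the cuts, the mean of $\widehat H_{i,D}$ is a sum over cubes. These summands are independent functions of the cuts. By H2, the summand for $Q$ lies in a fixed interval of length at most $\min(p_Q,n_0/m)$. The sum therefore has variance at most $\sum_Qp_Qn_0/m\le n_0/m$, and Lemma 3 applies.

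Let $H_{i,D}$ and $H'_{i,D}$ be the means under $S$ and $S'$. We obtain $\mathbb E\,|\widehat G_m-\Gamma|\le C\Delta_m$, where
$$\Gamma=\sup_j\sum_D\Big(\min_{i\le j}H'_{i,D}-\min_{i\le j}H_{i,D}\Big).$$

*Upper bound.* By the bound on (11) and the concavity of $h$, for every $i$,
$$H'_{i,D}-H_{i,D}\le\sum_{Q\subset D}p_Q[\log2-h(\eta_Q)]\le\mathbb E\big[(\log2-h(\eta(X)))\mathbf 1_{\{X\in D\}}\big].$$
The same bound holds for the difference of the minima. Summing over the halves gives $\Gamma\le I$.

*Lower bound.* We have $H'_{i,D}=\sum_{Q\subset D}\Psi(p_Q)$, where $\Psi(p)=\Phi_m(p)-2\Phi_m(p/2)$. Here $\Psi(0)=0$, and by (4),
$$\Psi''(p)=\frac{(1-p/(2R))^{m-1}-(1-p/R)^{m-1}}p\ge0 .$$
So $\Psi$ is superadditive, and $H'_{i,D}$ is nonincreasing in $i$. Consequently, for every $j$,
$$\Gamma\ge\sum_D\big(H'_{j,D}-H_{j,D}\big)=IG^m_{\mathcal W_j}\ge I-C2^{-2sj}-e^{-cm2^{-dj}} .$$
The last step uses Proposition 1 and H3, which gives $p_*\ge c2^{-dj}$.

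For large $m$, take the largest $j$ with $2^{dj}\le cm/\log m$, with $c$ as in the exponent. Then $\Gamma\ge I-C(\log m/m)^{2s/d}-1/m$. Small $m$ is absorbed into $C$. ∎

## D Proofs for Non-Local Families

**Proof of Proposition 2.** Take disjoint closed cubes $A_1,A_2\subset[0,1)^d$. With probability $1/2$, let $X$ be uniform on $A_1$ and let $Y$ be a fair coin. Otherwise, let $Y=0$ and $X\sim\nu$, for a measure $\nu$ on $A_2$ chosen below. Then $\pi=1/4$ and $I=h(1/4)-\frac12\log2$.

Put $m_k=4^k$. A continuous logit can fit finitely many distinct points of $A_1$ arbitrarily well while being uniformly very negative on $A_2$. By density and dominated convergence, there is thus a level $j_k$ with $\mathbb E\,\widehat H_{\mathcal V_{j_k}}(S)\le1/k$ at sample size $m_k$, simultaneously for all $\nu$.

Now let $\nu$ be a Cantor measure that gives mass $2^{-k}$ to each of $2^k$ disjoint sets at stage $k$. Make these sets so small that every logit in $\mathcal G_{j_k}$ varies by at most $1/k$ on each. The measure $\nu$ is nonatomic.

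The log-loss is $1$-Lipschitz in the logit. Comparing with the histogram on these $2^k$ sets and using H2,
$$\mathbb E\,\widehat H_{\mathcal V_{j_k}}(S')\ge\tfrac12h(1/4)-2^k/m_k-1/k .$$
Hence $\limsup_m\mathbb E\,\widehat G_m-I\ge\frac12(\log2-h(1/4))>0.065$. ∎

**Proof of Proposition 3.** Let $\mathcal D_j$ be the dyadic histogram family with $K_j=2^{dj}$ cells. Let $\mathcal M_j$ consist of the predictors that are constant outside a set of at most $K_j^2$ points. Put $\mathcal V_j=\mathcal D_j\cup\mathcal M_j$. These families are nested and satisfy (E2).

The loss of $\mathcal M_j$ is the smallest one-cell loss that remains after discarding at most $K_j^2$ samples. It depends only on the labels, so it has the same mean $\mu_j$ under $S$ and $S'$. It obeys the replacement bound in H1, and H1 and H2 give
$$\mu_j\ge h(\pi)-\frac{1+K_j^2\log(em)}m .$$
Together with H2 for $\mathcal D_j$ and concentration of both losses, this proves (E1).

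If $K_j^2\ge m$, the loss of $\mathcal V_j$ is zero on both samples. There are $O(\log m)$ other levels. As in Lemma 3, we may replace the losses of $\mathcal D_j$ and $\mathcal M_j$ at these levels by their means, at a total cost of $C\Delta_m$.

Write $H_j$ and $H_j'$ for the means of the loss of $\mathcal D_j$ under $S$ and $S'$. By H2,
$$\min(H_j',\mu_j)-\min(H_j,\mu_j)\le(H_j'-H_j)_+\le I+m^{-1/2}.$$
At a level with $K_j\asymp m^{1/4}$, both $H_j'$ and $\mu_j$ are at least $h(\pi)-C\Delta_m$, while $H_j\le h(\pi)-I_j$. By H3, the left side is then at least $I-Cm^{-s/(2d)}-C\Delta_m$. ∎
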